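# Private Information Retrieval from Linear Joint MDS-Coded Storage: The Exact Capacity for K ≥ M and the Gap for K < M

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $M\ge2$ files are encoded together by a linear $(N,K)$ MDS array code and stored on $N>K$ non-colluding servers. In private information retrieval (PIR), a user must obtain one file without disclosing which. For one systematic storage pattern with $M\mid K$, Xu, Shi, Lan and Fang bounded the retrieval rate by $C^*=1-(1-\frac1M)\frac KN$, and they attained this bound when $N\le K+K/M$.

We remove the storage pattern and optimize over all linear MDS array codes, systematic or not. We prove that the resulting zero-error capacity equals $C^*$ for all $N>K\ge M$, over every finite field and with no divisibility condition. For $K<M$ the answer changes: the capacity falls short of $C^*$ by an amount between $c_K/(MN)$ and $1/(MN)$, where $c_K>0$ depends only on $K$. As a consequence, the supremum of the relative gain of linear joint coding over separate coding is about $29.84\%$, compared with the $26.42\%$ obtained by Xu et al. The upper bounds allow arbitrary answer functions, but they require linear storage.

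## 1. Introduction

PIR was introduced by Chor et al. [1]. Its capacity is the largest number of desired symbols that can be obtained per downloaded symbol. Sun and Jafar [2] found the capacity for replicated storage. When each file is encoded separately by an $[N,K]$ MDS code, Banawan and Ulukus [3] showed that it is
$$C_\oplus=\frac{1-K/N}{1-(K/N)^M}.$$

Sun and Tian [4] discovered that encoding the files together can beat $C_\oplus$ at the same storage cost and erasure tolerance. Their schemes have parameters $(M,N,K)=(2,n\tau,2\tau)$ and $(M,(M+1)\tau,M\tau)$, where $\tau$ is an integer. Construction B of Guo, Zhou and Tian [5] gives further examples with $N=K+1$ and $K\mid M$.

The closest work to ours is that of Xu, Shi, Lan and Fang [6]. They considered systematic codes with a prescribed *storage pattern*, which specifies how the files are divided among the systematic servers. For a pattern with $K=M\tau$ they proved the upper bound
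$$C^*=1-\Big(1-\frac1M\Big)\frac KN$$
and attained it for $N\le K+\tau$. For larger $N$, and for a pattern with $K=M\tau+1$, their schemes do not meet their bounds. This leaves two questions.

1. What is the capacity when any linear MDS array code may be used, especially when $M\nmid K$ or $N$ is large?
2. Does the same answer hold when there are more than $K$ files?

### 1.1 Contributions

Let $C(M,N,K)$ be the zero-error capacity over all linear joint MDS codes, where $M\ge2$ and $N>K\ge1$.

**(i) The exact capacity for $K\ge M$.** We prove that
$$C(M,N,K)=C^*\qquad\text{whenever }K\ge M$$
(Theorem 7). This range contains every parameter triple treated in [4] and [6]. The main difficulty is achievability. The unwanted files must occupy exactly $K-K/M$ servers' worth of download, and this need not be an integer. We achieve such fractional alignment with twisted polynomials over a cyclic group algebra. The matching converse (Theorem 4) extends the bound of [6] to all linear codes.

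**(ii) The size of the gap for $K<M$.** In this range we prove that
$$\frac{c_K}{MN}\le C^*-C(M,N,K)\le\frac1{MN},\qquad c_K=(38K)^{-4}(2K+1)^{-4(K+1)}$$
(Theorems 5 and 8). Thus $C^*$ is the capacity **if and only if** $K\ge M$. For each fixed $K$, the order of the gap is determined in both $M$ and $N$.

**(iii) The largest gain.** The supremum of $C/C_\oplus-1$ over all parameters is about $29.84\%$ (Proposition 9).

**Table I.** Joint MDS-coded PIR schemes. Our codes need not be systematic.

| Reference | Parameters | Rate |
|---|---|---|
| [4] | $M=2,\ K=2\tau,\ N=n\tau$ | $C^*$ |
| [6], extending [4] | $K=M\tau,\ N\le K+\tau$ | $C^*$ |
| [6] | $K=M\tau,\ N>K+\tau$ | $\frac{N+K-\tau}{MN}$ |
| [6] | $K=M\tau+1,\ N\le K+\tau$ | $\frac{K(N-K+\tau)}{M((\tau+1)N-K)}$ |
| Construction 1 | all $N>K\ge M$ | $C^*$ |
| Construction 2 | all $N>K,\ M>K$ | $C^*-\frac1{MN}$ |

We use several ideas from earlier work. Placing desired symbols in the poles of a rational function, and interference in its polynomial part, is the cross-subspace alignment of Jia, Sun and Jafar [7]. It was carried over to elliptic curves in [8]. Tying the top coefficient of a polynomial to a lower one comes from twisted Reed–Solomon codes [9]. Cyclic shifts and generic coefficients already appear in [4]. Our converse uses the Harder–Narasimhan filtration [10] of a submodular function, and it conditions on the contents of some servers as in [5], [11].

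### 1.2 Organization

Section 2 fixes the model. Section 3 proves the upper bounds. Section 4 gives the constructions and compares them with earlier schemes, and Section 5 concludes.

## 2. System Model

Write $[n]=\{1,\dots,n\}$. Entropies are taken to base $q$. Throughout, $M\ge2$, $N>K\ge1$, and
$$t=\frac KM,\qquad r=N-K,\qquad \sigma=r+t,\qquad \rho=\frac t\sigma .$$
Here $t$ need not be an integer, and $C^*=\sigma/N$.

### 2.1 Linear Joint MDS-Coded Storage

The files $W_1,\dots,W_M\in\mathbb F_q^L$ are independent and uniform, and $ML=K\ell$. Server $n$ stores a vector $\mathbf c_n\in\mathbb F_q^\ell$ that is a linear function of all the files. We call this a *linear joint MDS code* if any $K$ of the $\mathbf c_n$ determine the files. Linear separate codes and the systematic codes of [6], under any storage pattern, are special cases.

### 2.2 Joint MDS-Coded PIR

To retrieve $W_\theta$, the user sends a query $Q^{(n)}_\theta$ to server $n$. The server returns $A^{(n)}_\theta=\mathrm{Ans}^{(n)}(Q^{(n)}_\theta,\mathbf c_n)$, where $\mathrm{Ans}^{(n)}$ is an arbitrary function. Let $\mathcal Q$ consist of the user's randomness and the queries for all $\theta$. It is independent of the files. We require:

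- *Correctness:* $H(W_\theta\mid A^{[N]}_\theta,\mathcal Q)=0$.
- *Privacy:* for each $n$, the distribution of $Q^{(n)}_\theta$ does not depend on $\theta$.

The rate is $R_{\rm PIR}=L/\sum_nH(A^{(n)}_\theta)$. The capacity $C(M,N,K)$ is its supremum over $L$, over linear joint MDS codes and over schemes. Our results hold for each fixed $q$. A code and scheme over an extension of $\mathbb F_q$ are also a code and scheme over $\mathbb F_q$ with the same rate, so the constructions may assume that $q$ is large.

## 3. Upper Bounds on the Capacity

Let $\Omega$ be the $K\ell$-dimensional space of linear forms in the file symbols. We identify a subspace with the random variable given by its values, so that $H(U\mid Y)=\dim(U+Y)-\dim Y$. Let $X_n$ be the subspace stored by server $n$, and put $X_S=\sum_{n\in S}X_n$.

The space $\Omega$ is the direct sum of any $K$ of the $X_n$. It is also the direct sum of the $W_\theta$. Hence $\sum_\theta\dim(Z\cap W_\theta)\le\dim Z$ for every subspace $Z$, which gives
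$$\frac1M\sum_\theta H(W_\theta\mid Z)\ge L-\frac{\dim Z}M,\qquad \sum_\theta H(Z\mid W_\theta)\ge(M-1)\dim Z. \tag{1}$$

Fix a code and a scheme, and define
$$h_n(Y)=H(A^{(n)}_\theta\mid Y,\mathcal Q),\qquad d_n=h_n(0),\qquad d=\frac1N\sum_nd_n,\qquad \Delta=\sigma d-L .$$
Then
$$R_{\rm PIR}\le \frac L{Nd}=C^*-\frac\Delta{Nd}. \tag{2}$$
We therefore need lower bounds on $\Delta$.

**Lemma 1.** The function $h_n$ does not depend on $\theta$. It is nonincreasing and submodular on subspaces, and $h_n(Y)=h_n(Y\cap X_n)$. Moreover, for all $Y$ and $\theta$,
$$\sum_nh_n(Y)\ge H(W_\theta\mid Y)+H(A^{[N]}_\theta\mid Y+W_\theta,\mathcal Q). \tag{3}$$

*Proof.* Since $\mathcal Q$ is independent of the files, $h_n(Y)$ is the average of $H(\mathrm{Ans}^{(n)}(a,\mathbf c_n)\mid Y)$ over the values $a$ of $Q^{(n)}_\theta$. By privacy, this average does not depend on $\theta$. The conditional distribution of $\mathbf c_n$ given $Y$ depends only on the value of $Y\cap X_n$, so $h_n(Y)=h_n(Y\cap X_n)$.

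Monotonicity is clear. In the identity $h_n(Y)=H(A^{(n)}_\theta,Y\mid\mathcal Q)-\dim Y$, the first term is submodular and the second is modular. Finally, by correctness the right side of (3) equals $H(A^{[N]}_\theta\mid Y,\mathcal Q)$. ∎

For $\lambda\in[0,1]$, let
$$\psi_n(\lambda)=\min_{U\subseteq X_n}\{h_n(U)+\lambda\dim U\},$$
and fix a minimizer $U_n(\lambda)$. Since $d_n-h_n(U)\le\dim U$, we may take $U_n(1)=0$. The function $\psi_n$ is piecewise linear with $\psi_n(0)=0$, and its slope is $\dim U_n(\lambda)$ wherever it is differentiable. Thus
$$h_n(U_n(\mu))=\int_0^\mu\big(\dim U_n(\lambda)-\dim U_n(\mu)\big)\,d\lambda,\qquad d_n=\int_0^1\dim U_n(\lambda)\,d\lambda. \tag{4}$$
These subspaces do not depend on $\theta$. For $\Gamma\subseteq[N]$, put $U_\Gamma(\lambda)=\sum_{n\in\Gamma}U_n(\lambda)$.

**Lemma 2.** The spaces $U_n(\lambda)$ shrink as $\lambda$ grows. For all $\theta$, $\Gamma$, $Y$ and $\mu\in[0,1]$,
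$$H(A^{[N]}_\theta\mid Y,\mathcal Q)\ge\int_0^1H\big(U_\Gamma(\max\{\lambda,\mu\})\mid Y\big)\,d\lambda+H\big(A^{[N]}_\theta\mid Y+U_\Gamma(\mu),\mathcal Q\big). \tag{5}$$

*Proof.* For $U=U_n(\lambda)$, submodularity and minimality give
$$h_n(Y)-h_n(Y+U)\ge h_n(Y\cap U)-h_n(U)\ge\lambda H(U\mid Y).$$
If $Y=U_n(\lambda')$ with $\lambda'<\lambda$, then minimality of $Y$ bounds the left side by $\lambda'H(U\mid Y)$. Hence $U\subseteq Y$.

For any $Y$, the left side is at most $I(A^{[N]}_\theta;U\mid Y,\mathcal Q)$. Adding the spaces $U_n(\lambda)$, $n\in\Gamma$, one at a time gives
$$I(A^{[N]}_\theta;U_\Gamma(\lambda)\mid Y,\mathcal Q)\ge\lambda H(U_\Gamma(\lambda)\mid Y).$$
Take $1=\lambda_0>\dots>\lambda_s=\mu$ and set $y_j=H(U_\Gamma(\lambda_j)\mid Y)$, so that $y_0=0$. Apply the last inequality at $\lambda_j$, with $Y+U_\Gamma(\lambda_{j-1})$ in place of $Y$, and sum over $j$:
$$I(A^{[N]}_\theta;U_\Gamma(\mu)\mid Y,\mathcal Q)\ge\sum_{j=1}^s\lambda_j(y_j-y_{j-1})=\mu y_s+\sum_{j=0}^{s-1}(\lambda_j-\lambda_{j+1})y_j .$$
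Refining the partition proves (5). ∎

### 3.1 The upper bound for all parameters

Let $Z(\lambda)=U_{[N]}(\lambda)$ and $z(\lambda)=\dim Z(\lambda)$. The next lemma gives the bound $C^*$. It also shows that, in a nearly optimal scheme, $Z(\lambda)$ is small once $\lambda$ is somewhat above $\rho$.

**Lemma 3.** We have $\Delta\ge0$ and
$$\int_\rho^1z(\lambda)\,d\lambda\le\Big(\frac K\sigma+2\Big)\Delta+2K\sqrt{\frac{\ell\Delta}\sigma}. \tag{6}$$

*Proof.* Put $u(\lambda)=\frac1N\sum_n\dim U_n(\lambda)$ and $\epsilon=z-Ku$. Any $K$ of the $U_n(\lambda)$ are independent, so $\epsilon\ge0$. Also put $w_\theta(\lambda)=H(W_\theta\mid Z(\lambda))$.

Apply (3) with $Y=Z(\mu)$. Bound its left side using $h_n(Z(\mu))\le h_n(U_n(\mu))$ and (4). Bound its last term using (5), with $\Gamma=[N]$ and threshold $0$. This gives
$$N\int_0^\mu(u(\lambda)-u(\mu))\,d\lambda\ge(1-\mu)w_\theta(\mu)+\int_0^\mu\big(z(\lambda)-z(\mu)+w_\theta(\lambda)\big)\,d\lambda .$$
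By (1), the average of the right side over $\theta$ is at least
$$L-\frac{z(\mu)}M+\Big(1-\frac1M\Big)\int_0^\mu(z(\lambda)-z(\mu))\,d\lambda .$$
Substituting $z=Ku+\epsilon$ and $L=t\ell$, and using $M\ge2$, we obtain
$$\sigma\int_0^\mu(u(\lambda)-u(\mu))\,d\lambda\ge t(\ell-u(\mu))+\frac12\int_0^\mu\epsilon(\lambda)\,d\lambda-\epsilon(\mu). \tag{7}$$
At $\mu=1$ this says that $\Delta\ge\frac12\int_0^1\epsilon\ge0$.

Let $\Phi(\mu)=\int_0^\mu(\ell-u)$. The left side of (7) equals $\sigma\mu(\ell-u(\mu))-\sigma\Phi(\mu)$. For $\mu\le\rho$ we have $\sigma\mu\le t$, so (7) implies $\sigma\Phi(\mu)\le\epsilon(\mu)$. Therefore
$$\Phi(\rho)^2=2\int_0^\rho\Phi\,\Phi'\le2\ell\int_0^\rho\Phi\le\frac{4\ell\Delta}\sigma .$$
Finally, $\int_\rho^1u=d-\rho\ell+\Phi(\rho)=\Delta/\sigma+\Phi(\rho)$. Together with $z=Ku+\epsilon$, this proves (6). ∎

Combining Lemma 3 with (2) gives the following bound.

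**Theorem 4.** For all $M\ge2$ and $N>K\ge1$, the capacity over linear joint MDS codes satisfies $C(M,N,K)\le C^*$.

**Remark 1.** For its pattern with $K=M\tau+1$, the upper bound in [6] is $\frac{v+v/(M\tau)}{N-1}$, where $v=N-K+\tau>\tau$. This exceeds $C^*=\frac{v+1/M}N$. So that bound is never tight, which confirms the suspicion in [6, Remark 1].

### 3.2 The upper bound for K < M

**Theorem 5.** If $K<M$ and $K<N$, then the capacity over linear joint MDS codes satisfies
$$C(M,N,K)\le C^*-\frac{c_K}{MN},\qquad c_K=(38K)^{-4}(2K+1)^{-4(K+1)} .$$

The idea is to reveal the contents of $K-1$ servers and then reveal the files one by one. If the rate is close to $C^*$, each of the other $r+1$ answers carries only about a fraction $\rho$ of what is still unknown. For $K<M$ we have $(r+1)\rho<1$, so $M$ retrievals cannot exhaust the database.

*Proof.* Suppose that $\Delta\le\eta^4d/M$ for some $0<\eta\le1$. By (2), it suffices to prove that $\eta^4\ge c_K$.

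*Step 1: a small exceptional subspace.* Since $\sigma\ge1$ and $\rho\ell=d-\Delta/\sigma$, we have
$$d/2\le\rho\ell\le d,\qquad \ell/\sigma=M\rho\ell/K\le Md/K .$$
Hence (6) gives $\int_\rho^1z\le4K\eta^2d$.

Set $\mu=(1+\eta)\rho$, which is less than $1$ because $\rho<1/2$. Since $z$ is nonincreasing, $\eta\rho\,z(\mu)+\int_\mu^1z\le\int_\rho^1z$. Multiplying by $2/\eta$ shows that
$$\mu z(\mu)+\int_\mu^1z\le8K\eta d. \tag{8}$$
Write $U_n=U_n(\mu)$ and $g_n=d_n-h_n(U_n)$. By (4), $g_n=\int_0^1\dim U_n(\max\{\lambda,\mu\})\,d\lambda$. As any $K$ of the $U_n(\lambda)$ are independent, (8) yields
$$\frac KN\sum_ng_n\le8K\eta d. \tag{9}$$

For $V\subseteq X_n$, define
$$\xi_n(V)=h_n(V)+\mu\dim V-\psi_n(\mu).$$
This function is nonnegative and submodular, hence subadditive. Also $\xi_n(U_n)=0$.

*Step 2: each file gives a near-minimizer.* For $|S|=K-1$ and $n\notin S$, put
$$V_{\theta,S,n}=(W_\theta+X_S+U_n)\cap X_n,\qquad \Xi_{S,n}=\sum_\theta\xi_n(V_{\theta,S,n}).$$
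List $\Gamma=S\cup\{n\}$ as $i_1,\dots,i_K$ with $i_K=n$. For a fixed $\theta$, let
$$Y_j=W_\theta+U_\Gamma(\mu)+X_{i_1}+\dots+X_{i_{j-1}},\qquad V_j=Y_j\cap X_{i_j}.$$
Then $V_K=V_{\theta,S,n}$. We have $\dim Y_{j+1}-\dim Y_j=\ell-\dim V_j$ and $Y_{K+1}=\Omega$, so
$$\sum_j\dim V_j=\dim Y_1\le L+\sum_{i\in\Gamma}\dim U_i .$$
By definition, $h_i(V)=d_i-g_i-\mu(\dim V-\dim U_i)+\xi_i(V)$. The chain rule and Lemma 1 now give
$$H(A^{[N]}_\theta\mid Y_1,\mathcal Q)\ge\sum_jh_{i_j}(V_j)\ge\sum_{i\in\Gamma}(d_i-g_i)-\mu L+\xi_n(V_{\theta,S,n}).$$

Combine this with (3) for $Y=0$ and with (5) for $Y=W_\theta$. Then sum over $\theta$ and use (1):
$$M(Nd-L)\ge(M-1)\sum_{i\in\Gamma}g_i+M\sum_{i\in\Gamma}(d_i-g_i)-K\mu\ell+\Xi_{S,n}.$$
Average over all pairs $(S,n)$. Since $M(rd-L)=M\Delta-Kd$, inequality (9) shows that the average of $\Xi_{S,n}$ is at most
$$M\Delta+8K\eta d+K(\mu\ell-d)\le10K\eta d .$$
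Fix a set $S$ with $\sum_{n\notin S}\Xi_{S,n}\le10(r+1)K\eta d$.

*Step 3: revealing the files.* For $0\le k\le M$, let
$$Y^{(k)}=Z(\mu)+X_S+W_1+\dots+W_k,$$
and let $\kappa_k\le\ell$ be its codimension in $\Omega$. For $n\in S$ we have $h_n(Y^{(k)})=0$.

For $n\notin S$, put $V=U_n+\sum_{\theta\le k}V_{\theta,S,n}\subseteq Y^{(k)}$. Because $\Omega=X_S\oplus X_n$, we have $X_S\oplus V=X_S+U_n+W_1+\dots+W_k$. Hence $\ell-\dim V\le\kappa_k+z(\mu)$. Using subadditivity, the bound $\psi_n(\mu)\le\mu\ell$ and (8), we get
$$h_n(Y^{(k)})\le h_n(V)\le\Xi_{S,n}+\mu(\kappa_k+z(\mu))\le\Xi_{S,n}+\rho\kappa_k+9K\eta d .$$

Let $a=38K\eta\ell$. For $k<M$, inequality (3) with $Y=Y^{(k)}$ and $\theta=k+1$ gives
$$\kappa_k-\kappa_{k+1}\le(r+1)(\rho\kappa_k+19K\eta d)\le(r+1)\rho\,(\kappa_k+a).$$
Since $t<1\le r$, we have $(r+1)\rho\le\frac{2t}{1+t}$. Therefore
$$\kappa_{k+1}+a\ge\frac{M-K}{M+K}(\kappa_k+a).$$
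Now $\kappa_M=0$. Also $z(\mu)\le16K\eta\ell$ by (8), so $\kappa_0+a\ge\ell$. It follows that
$$38K\eta\ge\Big(\frac{M-K}{M+K}\Big)^M\ge(2K+1)^{-(K+1)}.$$
The last inequality holds because $M\ln\frac{M+K}{M-K}=2K\sum_{j\ge0}\frac{(K/M)^{2j}}{2j+1}$ decreases in $M$. Thus $\eta^4\ge c_K$. ∎

## 4. Constructions for Joint MDS-Coded PIR Schemes

### 4.1 An example with M ∤ K

**Example 1.** Let $(M,N,K)=(2,6,3)$, $q=19$ and $L=9$. The database consists of three polynomials $f_1,f_2,f_3\in\mathbb F_{19}[z]$ of degree less than $6$, with
$$W_\theta=\big(f_i\bmod(z^3-\theta-i)\big)_{i\in[3]} .$$
By the Chinese remainder theorem, this is a bijective encoding of the two files.

Server $n$ stores the values of each $f_i$ at $2^n$ and $2^{n+6}$. These twelve points are distinct, so any three servers determine both files. As in the codes of Tamo and Barg [12], $z^3$ takes a single value on the points of one server, namely $\alpha_n=8^n$. None of $2,3,4,5$ is a cube in $\mathbb F_{19}$, so $\alpha_n\ne\theta+i$.

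The user picks independent uniform $s_1,s_2,s_3\in\mathbb F_{19}^*$ and sends server $n$ the coefficients $s_i/(\alpha_n-\theta-i)$. This query is uniform on $(\mathbb F_{19}^*)^3$ for either $\theta$. The server returns the corresponding linear combination at each of its two points. The user thus obtains twelve values of
$$\sum_{i=1}^3\frac{s_if_i(z)}{z^3-\theta-i}.$$
Over the common denominator, the numerator has degree at most $11$, so it can be interpolated. Reducing it modulo each $z^3-\theta-i$ recovers $W_\theta$. The rate is $9/12=C^*$, whereas $C_\oplus=2/3$.

This example uses $MN/K-M+1=3$ polynomials, so it relies on $K\mid MN$. The general construction removes that restriction by a twist.

### 4.2 Construction for K ≥ M

Let
$$m=M(N-K)+K,\qquad \mathcal R=\mathbb F_q[y]/(y^m-1),\qquad p_i=\lfloor im/K\rfloor\quad(i\in\mathbb Z).$$
Since $m\ge N>K$, the $p_i$ are strictly increasing. They satisfy $p_{i+K}=p_i+m$.

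For $v\in\mathcal R$, let $\pi(v)\in\mathbb F_q^K$ be the column vector of the coefficients of $y^{p_0},\dots,y^{p_{K-1}}$ in $v$. Applied entrywise to a row vector, $\pi$ gives a matrix. It commutes with right multiplication by matrices over $\mathbb F_q$.

Assume that
$$q>2MKm\Big(\tbinom NK+M+1\Big). \tag{10}$$
Choose distinct nonzero $\beta_1,\dots,\beta_M$ and distinct nonzero $\alpha_1,\dots,\alpha_N$ with $\alpha_n^m\ne\beta_\theta^m$ for all $n,\theta$. This is possible because $q>Mm+N$. Each $\alpha_n-\beta_\theta y$ divides $\alpha_n^m-\beta_\theta^m$ in $\mathcal R$, so it is a unit.

---

**Construction 1: scheme for $N>K\ge M$**

- **Preparation.** Fix public matrices $T\in\mathbb F_q^{K\times K}$ and $B_1,\dots,B_N\in\mathbb F_q^{K\times M}$, chosen as in Theorem 7. Let
$$\mathcal V=\Big\{\mathbf f(x)=\sum_{j=0}^M\mathbf f_jx^j:\ \mathbf f_j\in\mathcal R^K,\ \ \mathbf f_M=y^{-1}\mathbf f_0T\Big\}.$$
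- **Storage system.** Let $L=Km$ and $\ell=Mm$. Encode the files as the $\mathbf f\in\mathcal V$ with $\mathbf f(\beta_\theta y)=W_\theta\in\mathcal R^K$ for all $\theta$. Server $n$ stores $\mathbf c_n=\mathbf f(\alpha_n)B_n\in\mathcal R^M$.
- **Query phase.** Choose a uniformly random unit $s\in\mathcal R$, and send $Q^{(n)}_\theta=s(\alpha_n-\beta_\theta y)^{-1}$.
- **Response phase.** Server $n$ returns $A^{(n)}_\theta=\pi(Q^{(n)}_\theta\mathbf c_n)\in\mathbb F_q^{K\times M}$.

---

We first write down the system that the user must solve. Fix $\theta$ and write $\beta=\beta_\theta$. Division by $x-\beta y$ gives
$$s\mathbf f(x)=(x-\beta y)\sum_{j=0}^{M-1}\mathbf g_jx^j+\mathbf w,\qquad \mathbf w=sW_\theta .$$
Here $s\mathbf f_M=\mathbf g_{M-1}$ and $s\mathbf f_0=\mathbf w-\beta y\mathbf g_0$. The twist therefore becomes $\mathbf g_{M-1}=(y^{-1}\mathbf w-\beta\mathbf g_0)T$. The factor $y^{-1}$ in the definition of $\mathcal V$ cancels the $y$ in front of $\mathbf g_0$, so this relation survives when $\pi$ is applied.

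With $G_j=\pi(\mathbf g_j)$, we obtain
$$A^{(n)}_\theta=F(\alpha_n)B_n,\qquad F(x)=\pi\big((x-\beta y)^{-1}\mathbf w\big)+\sum_{j=0}^{M-1}G_jx^j, \tag{11}$$
$$G_{M-1}=\big(\pi(y^{-1}\mathbf w)-\beta G_0\big)T=-\beta F(0)T. \tag{12}$$
Here $\pi$ is extended linearly over $\mathbb F_q(x)$, and $F$ is a matrix of rational functions with denominator $x^m-\beta^m$.

After substituting (12), the system (11) has $KMN$ scalar equations in the unknowns $\mathbf w,G_0,\dots,G_{M-2}$. There are $Km+(M-1)K^2=KMN$ scalar unknowns, so the system is square.

**Lemma 6.** For each $\theta$, some choice of $T,B_1,\dots,B_N$ makes this system nonsingular.

*Proof.* *Choice of the matrices.* Index the $K$ coordinates by $e\in\mathbb Z/K\mathbb Z$, and let $m_e=p_{e+1}-p_e\ge1$. The numbers $M-1+m_e$ sum to $MN$. Each is at most $\lceil MN/K\rceil$, which is at most $N$ because $K\ge M$.

Write the list $1,\dots,N$ out $M$ times, and cut the result into consecutive segments $\mathcal N_e$ of lengths $M-1+m_e$. No segment repeats a server, so every server lies in exactly $M$ segments. Let $B_n$ select the $M$ coordinates $e$ with $n\in\mathcal N_e$.

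Put $P_e(x)=\prod_{n\in\mathcal N_e}(x-\alpha_n)$, and choose nonzero $\gamma_e$ with $\prod_e\gamma_e\ne1$. Let the only nonzero entries of $T$ be
$$T_{e+1,e}=\gamma_e\beta^{m_e-1}/P_{e+1}(0).$$

*Reduction to coefficient conditions.* Consider a solution of the homogeneous system. Column $F_e$ of $F$ vanishes at the roots of $P_e$. Since $P_e(\beta y)$ is a unit, we may define $v_e=w_e/P_e(\beta y)$, where $w_e$ is coordinate $e$ of $\mathbf w$. Writing $G_{j,e}$ for column $e$ of $G_j$, we have
$$F_e(x)-P_e(x)\,\pi\big((x-\beta y)^{-1}v_e\big)=\sum_{j=0}^{M-1}G_{j,e}x^j-\pi\Big(\frac{P_e(x)-P_e(\beta y)}{x-\beta y}\,v_e\Big).$$
The right side is a polynomial of degree less than $\deg P_e$. The left side vanishes at all roots of $P_e$. So both sides are zero, and
$$\frac{F_e(x)}{P_e(x)}=\pi\big((x-\beta y)^{-1}v_e\big)=\sum_{k\ge0}\beta^k\pi(y^kv_e)\,x^{-k-1}. \tag{13}$$

As a series in $x^{-1}$, the left side of (13) is $G_{M-1,e}\,x^{-m_e}$ plus lower powers of $x$. Hence
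$$\pi(y^kv_e)=0\quad(0\le k\le m_e-2),\qquad \beta^{m_e-1}\pi(y^{m_e-1}v_e)=G_{M-1,e}.$$
Setting $x=0$ in the first equality of (13) gives $-\beta F_e(0)=P_e(0)\pi(y^{-1}v_e)$. By (12) and the choice of $T$, it follows that
$$\pi(y^{m_e-1}v_e)=\gamma_e\,\pi(y^{-1}v_{e+1}).$$

Put $\tilde v_e=y^{-1-p_e}v_e$, and regard all these data as $K$-periodic in $e\in\mathbb Z$. The conditions become
$$\pi(y^j\tilde v_e)=0\quad(p_e<j<p_{e+1}),\qquad \pi(y^j\tilde v_e)=\gamma_e\,\pi(y^j\tilde v_{e+1})\quad(j=p_{e+1}). \tag{14}$$

*A counting argument.* Fix an integer $k$, and let $z_e$ be the coefficient of $y^k$ in $\tilde v_e$. Call the integers $p_i-k$, $i\in\mathbb Z$, *marked*. If $j=p_i-k$, then entry $i \bmod K$ of $\pi(y^j\tilde v_e)$ is $z_e$. So (14) gives two rules:

- If a marked integer lies strictly between $p_e$ and $p_{e+1}$, then $z_e=0$.
- If $p_{e+1}$ is marked, then $z_e=\gamma_ez_{e+1}$.

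Suppose that every $z_e$ is nonzero. By the first rule, every marked integer is one of the $p_e$. Both sets have period $m$ and $K$ elements per period, so they coincide. The second rule then forces $\prod_{e=0}^{K-1}\gamma_e=1$, a contradiction.

Suppose instead that some, but not all, of the $z_e$ vanish. Choose $a<b$ such that $z_{a-1}=z_b=0$ and $z_a,\dots,z_{b-1}$ are nonzero. By the two rules, the only integers in $[p_a,p_b]$ that can be marked are $p_{a+1},\dots,p_{b-1}$. So this interval has at most $b-a-1$ marked integers.

On the other hand, $p_i-k\in[p_a,p_b]$ exactly when
$$p_a+k\le im/K<p_b+k+1 .$$
This half-open interval has length $p_b-p_a+1>(b-a)m/K$, so at least $b-a$ values of $i$ qualify. This is again a contradiction.

Thus every $z_e$ is zero, for every $k$. Hence all $v_e$ vanish and $\mathbf w=0$. By (13), $F=0$, so all $G_j$ vanish too. ∎

**Theorem 7.** Let $N>K\ge M\ge2$. Under (10), there are matrices $T,B_1,\dots,B_N$ for which Construction 1 is a linear joint MDS code with a PIR scheme of rate $C^*$. Consequently, over every finite field,
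$$C(M,N,K)=1-\Big(1-\frac1M\Big)\frac KN .$$

*Proof.* Parametrize $\mathcal V$ by $\mathbf f_0,\dots,\mathbf f_{M-1}$, and treat the entries of $T$ and the $B_n$ as variables. We need the following square linear maps over $\mathbb F_q$ to be invertible. In each case, one specialization shows that the determinant is a nonzero polynomial.

1. *Encoding:* the map $\mathbf f\mapsto(\mathbf f(\beta_\theta y))_{\theta\in[M]}$. At $T=0$ this is a Vandermonde map whose nodes differ by units of $\mathcal R$.
2. *MDS property:* the map $\mathbf f\mapsto(\mathbf c_n)_{n\in\Gamma}$, for each $K$-set $\Gamma$. Take $T=0$, and let the $j$th server of $\Gamma$ select coordinates $j,\dots,j+M-1$ modulo $K$. Each coordinate of $\mathbf f$ then has degree less than $M$ and is evaluated at $M$ distinct scalars.
3. *Correctness:* the system (11)–(12), for each $\theta$. This is Lemma 6.

There are $1+\binom NK+M$ determinants. Each matrix has at most $MKm$ rows and entries of degree at most $2$. By (10), the product of the determinants is a nonzero polynomial of degree less than $q$, so it is nonzero at some point over $\mathbb F_q$. Fix such a point. The user can then solve for $\mathbf w$ and recover $W_\theta=s^{-1}\mathbf w$.

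Each query is a uniformly random unit of $\mathcal R$, whatever $\theta$ is, so the scheme is private. It retrieves $Km$ symbols from $KMN$ downloaded symbols, and $m/(MN)=C^*$. Theorem 4 gives the matching upper bound. For a small field, use an extension that satisfies (10). ∎

**Remark 2.** An extension of degree $O(N)$ suffices, so binary files of $O(MKN^2)$ bits achieve the capacity. The twist can be viewed as gluing the points $0$ and $\infty$ of the projective line. It was suggested by the fact that elliptic curves carry semistable vector bundles of every rational slope [13], whereas the line carries only those of integer slope.

### 4.3 Construction for K < M

The next scheme shows that the gap in Theorem 5 has the correct order.

---

**Construction 2: scheme for $K<M$ and $K<N$**

- **Storage system.** For each $K$-subset $\Lambda\subseteq[M]$, take $rM+K-1$ polynomials of degree less than $K$. Call all these polynomials $f_i$, and let $\Lambda_i$ be the subset attached to $f_i$. Choose field elements $\alpha_n$ and $\beta_{i,\theta}$ (for $\theta\in\Lambda_i$), all distinct. File $W_\theta$ consists of the values $f_i(\beta_{i,\theta})$ with $\theta\in\Lambda_i$. Server $n$ stores all the values $f_i(\alpha_n)$.
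- **Preparation.** Let $\mathcal J$ be the set of pairs $j=(\Lambda',\Lambda)$ with $\Lambda'\subset\Lambda\subseteq[M]$, $|\Lambda'|=K-1$ and $|\Lambda|=K$. Fix public coefficients $E_{j,i}$, with $E_{j,i}=0$ unless $\Lambda'\subset\Lambda_i$.
- **Query phase.** Choose independent uniform $s_i\in\mathbb F_q^*$. Send server $n$ the coefficient $Q_i=s_i/(\alpha_n-\beta_{i,\theta})$ if $\theta\in\Lambda_i$, and $Q_i=s_i$ otherwise.
- **Response phase.** For each $j\in\mathcal J$, server $n$ returns $\sum_iE_{j,i}Q_if_i(\alpha_n)$.

---

**Theorem 8.** Let $K<M$ and $K<N$. For large $q$ and suitable $E_{j,i}$, Construction 2 is a linear joint MDS code with a PIR scheme of rate at least $C^*-\frac1{MN}$. Hence $C(M,N,K)\ge C^*-\frac1{MN}$.

*Proof.* The encoding and the MDS property follow from interpolation. Each query is a uniform vector of nonzero entries, so the scheme is private.

Put $b=\binom{M-1}{K-1}$. Then $L=(rM+K-1)b$ and $|\mathcal J|=Mb$, so $L/(N|\mathcal J|)=C^*-\frac1{MN}$.

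For correctness, let $w_i=s_if_i(\beta_{i,\theta})$. The answers with index $j=(\Lambda',\Lambda)$ are the values at $\alpha_1,\dots,\alpha_N$ of
$$\sum_{i:\,\theta\in\Lambda_i}\frac{E_{j,i}w_i}{x-\beta_{i,\theta}}+g_j(x),$$
where $g_j$ is a polynomial of degree less than $K$. If $\theta\in\Lambda'$, every $f_i$ that occurs has been divided by a linear factor, so $\deg g_j<K-1$. There are $(K-1)b$ such indices. The system in the $w_i$ and the coefficients of the $g_j$ therefore has $L+KMb-(K-1)b=N|\mathcal J|$ unknowns, and it is square.

Its determinant is a nonzero polynomial in the allowed $E_{j,i}$. To see this, distribute the polynomials attached to each $\Lambda\ni\theta$ as follows:

- Give $r+1$ of them to each of the $K-1$ indices $(\Lambda',\Lambda)$ with $\theta\in\Lambda'$.
- Give $r$ of them to each of the $M-K+1$ indices whose first component is $\Lambda\setminus\{\theta\}$.

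This uses all $rM+K-1$ polynomials, and as $\Lambda$ varies it serves every index exactly once. Set $E_{j,i}=1$ if $f_i$ is given to $j$, and $E_{j,i}=0$ otherwise. The system then splits into $N\times N$ Cauchy–Vandermonde systems. Each is nonsingular, because clearing denominators gives a polynomial of degree less than $N$.

For large $q$, one choice of the $E_{j,i}$ makes the determinants for all $M$ values of $\theta$ nonzero. ∎

### 4.4 Comparison

Table II compares the capacity with earlier rates. Its second and third rows have the parameters of Examples 3 and 4 of [6].

**Table II.** Rates for some parameters with $K\ge M$.

| $(M,N,K)$ | $C_\oplus$ | Scheme of [6] | Capacity $C$ |
|---|---|---|---|
| $(2,4,3)$ | $4/7$ | $3/5$ | $5/8$ |
| $(2,7,4)$ | $7/11$ | $9/14$ | $5/7$ |
| $(2,7,5)$ | $7/12$ | $5/8$ | $9/14$ |
| $(3,10,3)$ | $100/139$ | $2/5$ | $4/5$ |

The relative gain of the schemes in [6] over $C_\oplus$ approaches $1-2/e\approx26.42\%$. We can now say exactly how far linear codes can raise this figure.

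**Proposition 9.** Over all $M\ge2$ and $N>K\ge1$,
$$\sup\frac{C(M,N,K)}{C_\oplus}=\max_{x>0}\Big(1+\frac1x\Big)(1-e^{-x})\approx1.2984 .$$

*Proof.* With $x=M(N-K)/K$,
$$\frac{C^*}{C_\oplus}=\Big(1+\frac1x\Big)\Big(1-\Big(1+\frac xM\Big)^{-M}\Big)<\Big(1+\frac1x\Big)(1-e^{-x}).$$
Theorem 4 therefore gives the upper bound. For any $x_0>0$, take $K=M^2$ and $N=K+\lceil x_0M\rceil$, and let $M\to\infty$. By Theorem 7, the ratio tends to $(1+1/x_0)(1-e^{-x_0})$. The maximum occurs at the positive root $x\approx1.793$ of $e^x=1+x+x^2$. ∎

For fixed $N>K\ge2$ and $M>K$, Theorems 5 and 8 place $C-(1-K/N)$ between $\frac{K-1}{MN}$ and $\frac{K-c_K}{MN}$. The corresponding excess for separate coding decays exponentially in $M$. Construction 2 is not always the best known scheme for small $M$. At $(M,N,K)=(4,3,2)$ it guarantees $5/12$, while [5] achieves $4/9$.

## 5. Conclusion

For linear joint MDS-coded storage on $N>K$ non-colluding servers, the zero-error PIR capacity equals $1-(1-\frac1M)\frac KN$ exactly when $K\ge M$. For $K<M$ it is smaller, by an amount of order $1/(MN)$ for each fixed $K$. We have not determined the exact capacity for $1<K<M$, and we have not optimized $c_K$. Our constructions do not settle the capacity under a prescribed systematic storage pattern, and our upper bounds do not cover nonlinear storage codes.
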